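# Better trees, worse forests: the risk of WildWood as a function of its temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

WildWood (WW) replaces each tree of a random forest by an exponentially weighted average of all its subtrees, with weights computed on out-of-bag samples. This tunes every tree for its own accuracy. We ask what it does to the forest. At a fixed temperature, and for any shape-regular splitting rule, we prove that a forest of any size has squared risk at least $c\,n^{-2/(d+2)}$ at every non-constant $C^1$ function. This is the rate of one tree. For randomly shifted dyadic trees we then determine, up to logarithms, the risk as a function of the temperature and the number of trees. On $\beta$-Hölder functions, $1<\beta\le2$, the best temperature makes each tree polynomially worse and gives the forest the rate $n^{-2\beta(d+2)/(d^2+4\beta d+4\beta)}$. No temperature reaches the minimax rate, although the same forest reaches it when its trees are stopped early.

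## 1 Introduction

This paper studies the generalization error of the WildWood (WW) forest of Gaïffas, Merad and Yu (2021). Their oracle inequality compares one aggregated tree with its best subtree on the out-of-bag samples. They leave the passage to the forest open, expecting better trees to give a better forest. They also grow trees to full depth, on the ground that aggregation makes extra splits harmless.

Once the trees are fully grown, the amount of smoothing is governed by the temperature $\eta$ of the exponential weights. This suggests a question: *which temperature is right for the forest, and how good is the forest at that temperature?*

Firstly, at the constant temperatures that suit a single tree, averaging brings no improvement in rate (Theorem 1). This holds at every non-constant smooth function, and the splits may be chosen greedily from the labels that also fit the nodes.

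Secondly, for randomly shifted dyadic trees, the worst-case risk of $M$ trees over a $\beta$-Hölder ball is, up to logarithms,
$$
(n\eta)^{-\frac{2\beta}{d+2\beta}}+\Big(\eta+\frac1M\Big)(n\eta)^{-\frac{2}{d+2}}
$$
for $\eta$ between $1/n$ and a constant (Theorem 2). In terms of rates, only the first $1/\eta$ trees are useful. The best $\eta$ tends to zero polynomially, and the rate it gives is not minimax.

Finally, limiting the depth restores the minimax rate (Proposition 2), so extra splits do harm the forest. For $d=1$ and $\beta=2$ the worst-case rates are as follows.

| Configuration | One tree | Large forest |
|---|---|---|
| Full depth, constant $\eta$ | $n^{-2/3}$ | $n^{-2/3}$ |
| Full depth, best $\eta=n^{-2/17}$ | $n^{-10/17}$ | $n^{-12/17}$ |
| Limited depth, constant $\eta$ | $n^{-2/5}$ | $n^{-4/5}$ |

The forests rank in the opposite order to their trees.

**Related works.** Aggregation over subtrees comes from context tree weighting (Willems et al., 1995; Helmbold and Schapire, 1997). Mourtada et al. (2021) apply it to Mondrian trees and obtain adaptive rates for smoothness at most one, through a bound on each tree. General risk bounds for exponential weights (Leung and Barron, 2006; Høgsgaard et al., 2026) also concern a single aggregate.

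Averaging random partitions *of a common, well-chosen resolution* cancels the first-order bias. This is known for shifted histograms (Scott, 1985), purely random forests (Arlot and Genuer, 2014), Mondrian forests (Mourtada et al., 2020) and shifted Pólya trees (Randrianarisoa, 2020). Our dyadic model is a multiscale version of the toy model of Arlot and Genuer, and is related to cycle spinning (Coifman and Donoho, 1995). In WW each tree chooses its own local resolution from the labels, so these analyses do not apply.

Known lower bounds cover forests whose splits ignore the labels (Lin and Jeon, 2006), single trees on additive models (Tan et al., 2022), and deep unpruned forests with one covariate (Chetverikov et al., 2026). We know of no earlier matching upper and lower bounds for a forest of adaptively pruned or aggregated trees on functions of smoothness above one.

The last step in the proof of Theorem 1 is the classical change of measure behind the cost of pointwise adaptation (Lepski, 1990; Brown and Low, 1996). It needs a local risk bound with no logarithmic factor, which is the main work of that proof. Our shape condition follows Bettinger et al. (2025).

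**Limitations.** We treat least-squares regression with uniform design, Gaussian noise and no binning. Theorem 1 covers CART splits under a shape constraint, but not unconstrained CART. The dependence on $\eta$ is obtained for one purely random tree model, on the torus, up to logarithms. Our results concern rates and do not contradict the empirical gains of WW over unpruned forests.

## 2 The WildWood forest

Let $\mathcal X$ be the cube $[0,1]^d$ or the torus $\mathbb R^d/\mathbb Z^d$. We observe $y_i=f(x_i)+\xi_i$ for $i\le n$. The $x_i$ are uniform on $\mathcal X$, the $\xi_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all are independent.

A *box* $C$ is a product of intervals (arcs, on the torus). Its volume is $|C|$ and its *size* is the length of its longest side. We put
$$
\ell=\log n,\qquad \rho=n^{-1/(d+2)},\qquad \eta_0=1/(8\sigma^2).
$$

### 2.1 Random decision trees

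Each tree draws a bootstrap sample. The distinct indices drawn form $I_{\rm itb}$ (in-the-bag) and the others form $I_{\rm oob}$ (out-of-bag). For $\bullet\in\{\rm itb,oob\}$, let $n_\bullet=|I_\bullet|$ and let $N_\bullet(C)$ count the corresponding samples in $C$.

The tree $\mathcal T$ is built by axis-aligned splits. It may depend on the features, the in-the-bag labels and independent randomness. As in WW, a split is allowed only if both children contain an in-the-bag and an out-of-bag sample. The cell of a node $v$ is $C_v$, and $v\preceq w$ means that $v$ equals $w$ or is an ancestor of it.

**Regular trees.** Let $0<\kappa\le1/2$. A growing rule is *$\kappa$-regular* if the following holds whenever each box with all sides at least $\kappa\rho$ contains samples of both kinds:

> Every node of size $t\ge\rho$ is split, and all sides of both its children are at least $\kappa t$.

Nothing is required below size $\rho$. For example, one may minimize the CART criterion among the splits satisfying this constraint, after subsampling the features that admit such a split. Halving the longest side is always admissible.

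**Shifted dyadic trees.** On the torus, draw $U$ uniformly and take $U+[0,1)^d$ as the root cell. Halve each node of depth $k$ along coordinate $1+(k\bmod d)$, and make it a leaf if this split is not allowed. This rule is $1/2$-regular.

### 2.2 Prediction function

The prediction $\hat y_v$ of a node is the mean of the $y_i$ with $i\in I_{\rm itb}$ and $x_i\in C_v$. A subtree $T$ rooted at $v$ predicts $\hat y_T(x)=\hat y_w$, where $w$ is its leaf containing $x$. It has $|T|$ leaves, and its interior nodes form the set $\operatorname{int}T$.

The prior $\pi$ is the law of the subtree obtained by keeping each split with probability $1/2$, starting from $v$. Set
$$
L_T=\sum_{i\in I_{\rm oob}:\,x_i\in C_v}(\hat y_T(x_i)-y_i)^2,\qquad p_v(T)\propto\pi(T)e^{-\eta L_T},\qquad \hat f_v=\sum_Tp_v(T)\hat y_T .
$$
Following WW, we call $\eta>0$ the temperature. The tree predicts $\hat f=\hat f_{\rm root}$. With $\alpha_v=p_v(\{v\})$, Theorem 1 of Gaïffas et al. (2021) states that
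$$
\hat f_v(x)=\alpha_v\hat y_v+(1-\alpha_v)\hat f_{v'}(x), \tag{1}
$$
where $v'$ is the child of $v$ containing $x$.

The forest $\hat F_M$ is the average of $M$ trees that are i.i.d. given the data, and $\hat F_\infty=\mathbb E[\hat f\mid\text{data}]$. The risk $R_M(f)=\mathbb E\int(\hat F_M-f)^2$ equals $R_\infty+(R_1-R_\infty)/M$, and $R_\infty\le R_1$. Hence
$$
\max(R_\infty,R_1/M)\le R_M\le R_\infty+R_1/M. \tag{2}
$$

## 3 Theoretical results

All statements hold for $n$ large enough. Constants $c,K>0$ may change from line to line and never depend on $n$ or $M$.

**Theorem 1 (Saturation).** *Consider a $\kappa$-regular rule and a fixed $\eta\in(0,\eta_0]$. For every non-constant $f\in C^1(\mathcal X)$ and all $1\le M\le\infty$,*
$$
c\,n^{-2/(d+2)}\le R_M(f)\le R_1(f)\le K(\log n)^2\,n^{-2/(d+2)} .
$$

The lower bound applies to linear functions on the cube, for instance. The proof is given in Section 5.

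The remaining results concern shifted dyadic trees and are proved in Section 6. Fix $\beta\in(1,2]$ and $\Lambda>0$. Let $\mathcal H^\beta$ be the set of functions on the torus with
$$
|f|\le\Lambda,\qquad|\nabla f|\le\Lambda,\qquad|\nabla f(x)-\nabla f(z)|\le\Lambda|x-z|^{\beta-1}.
$$
Its minimax rate is $n^{-2\beta/(d+2\beta)}$ (Stone, 1982). Put
$$
m=\max\{1,\;n\min(\eta,1)\},
$$
so that $m=n\eta$ for $1/n\le\eta\le1$. We write $a\lesssim b$ if $a\le K\ell^Kb$ with $K$ independent of $n$, $\eta$ and $M$. We write $a\approx b$ if $a\lesssim b\lesssim a$.

**Theorem 2 (Risk and temperature).** *For all $0<\eta\le\eta_0$ and $1\le M\le\infty$,*
$$
\sup_{f\in\mathcal H^\beta}R_M(f)\approx m^{-\frac{2\beta}{d+2\beta}}+\Big(\frac mn+\frac1M\Big)m^{-\frac2{d+2}} .
$$
*The lower bound holds for every $\eta>0$. Moreover, $R_M(f)$ is $\gtrsim$ the second term at every fixed non-constant $f\in\mathcal H^\beta$.*

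Balancing the two terms answers our question.

**Corollary 1 (Best temperature).** *Let $\Gamma=d^2+4\beta d+4\beta$. Then*
$$
\inf_{\eta>0,\;M\ge1}\ \sup_{f\in\mathcal H^\beta}R_M(f)\approx n^{-2\beta(d+2)/\Gamma}.
$$
*This rate is attained at $\eta_*=n^{-2d(\beta-1)/\Gamma}$ with $M\ge1/\eta_*$. At this temperature, a single tree has risk $\approx n^{-2(d+2\beta)/\Gamma}$.*

Since $\Gamma=(d+2)(d+2\beta)+2d(\beta-1)$, the exponent of the forest lies strictly between $2/(d+2)$ and the minimax exponent. The next bound explains the gap.

**Proposition 1 (Local bandwidth).** *Let $\eta\le\ell^{-5}$. Uniformly over $f\in\mathcal H^\beta$ and $x$,*
$$
\mathbb E\big(\hat F_\infty(x)-f(x)\big)^2\lesssim h(x)^{2\beta}+\frac1{nh(x)^d},\qquad
h(x)=\min\Big\{m^{-\frac1{d+2\beta}},\ \big(m|\nabla f(x)|^2\big)^{-\frac1{d+2}}\Big\}.
$$

This is the risk bound of a second-order kernel estimator whose bandwidth is set by the slope of $f$. The slope is the right quantity for a tree, but the forest cancels its contribution to the bias. The forest therefore smooths too little where $f$ is steep, or too much where $f$ is flat. In low dimension, one analytic function already shows this conflict.

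**Theorem 3 (A fixed function).** *Let $d\le5$ and $f(x)=\cos(2\pi x_1)$. For all $0<\eta\le\eta_0$ and $1\le M\le\infty$,*
$$
R_M(f)\approx m^{-\frac5{d+4}}+\Big(\frac mn+\frac1M\Big)m^{-\frac2{d+2}},
$$
*and the lower bound holds for every $\eta>0$. The best rate is thus $n^{-5(d+2)/(d^2+9d+10)}$, which is polynomially slower than $n^{-4/(d+4)}$.*

**Proposition 2 (Limited depth).** *Fix $\eta>0$ and stop the trees at cubes of side $r$, where $r$ is a power of two within a factor two of $n^{-1/(d+2\beta)}$. If $M\ge n^{2(\beta-1)/(d+2\beta)}$, then $\sup_{f\in\mathcal H^\beta}R_M(f)\lesssim n^{-2\beta/(d+2\beta)}$.*

## 4 Conclusion

Subtree aggregation at a constant temperature brings a regular tree to the rate $n^{-2/(d+2)}$ and holds the forest there too. For shifted dyadic trees, lowering $\eta$ recovers part of the benefit of averaging, and limiting the depth recovers the minimax rate. Both changes make the individual trees worse. This supports tuning the temperature and the depth of WW on the validation error of the whole forest. Whether Theorem 1 extends to unconstrained CART splits remains open.

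## 5 Proof of Theorem 1

Let $\mathcal G$ be the $\sigma$-field generated by the randomization, the features and the in-the-bag labels. For $T$ rooted at $v$, put
$$
e(T)=\eta\sum_{i\in I_{\rm oob}:\,x_i\in C_v}(\hat y_T(x_i)-f(x_i))^2 .
$$
We start with a standard exponential-moment computation.

**Lemma 1.** *If $\eta\le\eta_0$, then for all $T,T'$ rooted at $v$,*
$$
\mathbb E[p_v(T)\mid\mathcal G]\le\frac{\pi(T)}{\pi(T')}\exp\Big(-\frac{e(T)}2+\frac{3e(T')}2\Big). \tag{3}
$$
*Consequently, with an absolute constant $K$,*
$$
\mathbb E\Big[\sum_Tp_v(T)\big(e(T)+\log|T|\big)\Bigm|\mathcal G\Big]\le K\Big(1+e(T')+\log\frac1{\pi(T')}\Big). \tag{4}
$$

*Proof.* We have $p_v(T)\le\frac{\pi(T)}{\pi(T')}e^{-\eta(L_T-L_{T'})}$ and
$$
-\eta(L_T-L_{T'})=e(T')-e(T)+2\eta\sum_i\xi_i(\hat y_T-\hat y_{T'})(x_i).
$$
Given $\mathcal G$, the exponential of the last term has mean at most $\exp\{4\eta\sigma^2(e(T)+e(T'))\}$. This gives (3).

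The critical binary branching process has $k$ leaves with probability $O(k^{-3/2})$, and truncating it can only reduce the number of leaves. Hence $\sum_T\pi(T)|T|^{1/4}\le K$. Multiply (3) by $e^{e(T)/2}|T|^{1/4}$, sum over $T$, take logarithms and apply Jensen's inequality to obtain (4). ∎

**A uniform event.** Boxes form a VC class. We use the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1), a Gaussian union bound over the polynomially many subsets cut out by boxes, and concentration of $n_{\rm oob}$. They give an event $\Omega_1\in\mathcal G$ of probability at least $1-n^{-5}$ on which $n_\bullet\ge n/4$ and, for all boxes $C$,
$$
\frac{n|C|}8-K\ell\le N_\bullet(C),\qquad\Big|\sum_{i\in I_{\rm itb}:\,x_i\in C}\xi_i\Big|\le K\sqrt{\ell N_{\rm itb}(C)} .
$$
On $\Omega_1$ the regularity property applies. Since each node $w$ contains an out-of-bag sample, we also have
$$
\frac{n|C_w|}{N_{\rm oob}(C_w)}\le16+K\ell\,\mathbf 1\{n|C_w|\le K\ell\}. \tag{5}
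$$

All predictions are bounded by $\max_i|y_i|$. An event of probability $O(n^{-5})$ therefore contributes $O(n^{-2})$ to any pointwise first or second moment of the error. We discard such events without further comment.

**Lemma 2 (Global bound).** *Let $f$ be $\Lambda$-Lipschitz with $|f|\le\Lambda$. For a $\kappa$-regular rule and all $\eta\le\eta_0$, we have $R_1(f)\le K\ell^2m^{-2/(d+2)}$, where $K$ depends only on $d,\sigma,\kappa,\Lambda$.*

*Proof.* The claim is trivial for $\eta<1/n$. Otherwise $m\le n\eta\le Km$. Work on $\Omega_1$ and put $r=m^{-1/(d+2)}\ge\rho$.

Let $T'$ be the subtree whose leaves are the first nodes of size at most $r$. These have volume at least $(\kappa r)^d$, so $\log(1/\pi(T'))\le Kr^{-d}=Kmr^2$. Also $|\hat y_{T'}-f|\le Kr+K\sqrt{\ell/(nr^d)}\le K\sqrt\ell\,r$, so $e(T')\le K\ell mr^2$.

For any $T$, the function $\hat y_T$ is constant on each leaf of $T\cup T'$, and these leaves have size at most $r$. On each of them, compare the integral with the out-of-bag average. By (5),
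$$
\int(\hat y_T-f)^2\le Kr^2+K\ell\,\frac{e(T)}{n\eta}.
$$
Convexity and (4) conclude the proof. ∎

The lower bound needs a local version with no logarithm.

**Lemma 3 (Local bound).** *Fix $\eta\in(0,\eta_0]$ and a $\kappa$-regular rule. Let $B$ be a cube of side $\rho$, and let $f$ be $\Lambda$-Lipschitz with $|f|\le\Lambda$. Suppose that, for some $\lambda>0$,*
$$
\operatorname{osc}_Cf\ge\lambda\operatorname{size}(C) \tag{6}
$$
*for every box $C$ that meets $B$ and has all sides at least $\kappa\operatorname{size}(C)$. Then, for $n\ge n_0$,*
$$
\mathbb E\int_B|\hat f-f|\le K_0\rho|B|,
$$
*where $K_0$ and $n_0$ depend only on $d,\sigma,\eta,\kappa,\lambda,\Lambda$.*

*Proof.* **Step 1: a random scale.** Let $\gamma\in(0,\kappa)$ be a constant chosen in Step 2. For $r$ in the grid $\{2^j\rho/\gamma:j\ge0\}$, let $S_r$ be the set of points within sup-distance $r$ of $B$. Let $G_r$ be the event that every box $C\subset S_r$ with all sides at least $\gamma r$ satisfies
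$$
\frac{n|C|}8\le N_\bullet(C)\le2n|C|,\qquad\Big|\sum_{i\in I_{\rm itb}:\,x_i\in C}\xi_i\Big|\le\gamma rN_{\rm itb}(C).
$$
This condition is vacuous if $\gamma r>1$.

For a VC-subgraph class with envelope $\Phi$, the supremum of the centered sums over i.i.d. observations $z_i$ has $L^q$ norm at most $K_q\|(\sum_i\Phi(z_i)^2)^{1/2}\|_q$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Condition on a bootstrap with $n_\bullet\ge n/4$ and take $\Phi=(1+|\xi|)\mathbf 1_{S_r}(x)$. Since $nr^d\ge1$, the suprema over $C\subset S_r$ of $|N_\bullet(C)-n_\bullet|C||$ and of the noise sum have $L^q$ norms at most $K_q\sqrt{nr^d}$.

The event $G_r$ holds if these suprema are at most $cnr^{d+1}$. So it fails with probability at most $K_q(r/\rho)^{-q(d+2)/2}$. Let $\tau$ be the least grid point such that $G_r$ holds for all grid points $r\ge\tau$. Then $\tau$ is $\mathcal G$-measurable and
$$
\mathbb E\big[(\tau/\rho)^q\mathbf 1_{\Omega_1}\big]\le K_q\quad\text{for every }q. \tag{7}
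$$
In particular, we may work on $\Omega_1\cap\{\tau<1\}$.

For $x\in B$, let $u$ be the first node of size at most $\tau$ on the path of $x$. By (1),
$$
|\hat f(x)-f(x)|\le\sum_{v\prec u}\alpha_v|\hat y_v-f(x)|+|\hat f_u(x)-f(x)|. \tag{8}
$$

**Step 2: nodes above $u$.** Let $v\prec u$ have size $t>\tau$, and choose a grid point $r\in[t,2t)$. Then $G_r$ holds and $C_v\subset S_r$.

By (6) and the Lipschitz condition, $C_v$ contains a cube of side $c_0t$ on which $|f-\hat y_v|\ge\lambda t/4$, where $c_0=\min\{\kappa,\lambda/(4\Lambda\sqrt d)\}$. If $\gamma\le c_0/2$, then
$$
e(\{v\})\ge c_1\eta nt^{d+2},\qquad c_1=c_0^d\lambda^2/128 .
$$

Let $T'$ consist of $v$ and the $k$ generations below it, and suppose $\gamma\le\kappa^k/2$. By regularity these generations exist, and their sides are at least $\kappa^kt\ge\gamma r\ge\rho$. Each split multiplies volume by at most $1-\kappa$. Hence the leaves of $T'$ have size at most $\nu_kt$, where $\nu_k=\kappa^{-1}(1-\kappa)^{k/d}$. By $G_r$,
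$$
e(T')\le2(\Lambda\sqrt d+1)^2\nu_k^2\,\eta nt^{d+2}.
$$
Fix $k$ so that the right side is at most $c_1\eta nt^{d+2}/6$, and then fix $\gamma=\min(c_0,\kappa^k)/2$. Now (3) gives
$$
\mathbb E[\alpha_v\mid\mathcal G]\le K\exp\big(-c(t/\rho)^{d+2}\big).
$$
Moreover $|\hat y_v-f(x)|\le Kt$. The volumes of the ancestors of $u$ decrease geometrically, so at most $K$ of them have size in any dyadic range. The sum in (8) therefore has conditional expectation at most $K\rho$.

**Step 3: nodes below $u$.** The sides of $C_u$ lie in $[\kappa\tau,\tau]$. So at most $K$ nodes $u$ occur as $x$ ranges over $B$, and $G_\tau$ gives $e(\{u\})\le K(\tau/\rho)^{d+2}$.

Let $T$ be rooted at $u$. For a leaf $w$ of $T$, let $\varepsilon_w^2$ be the out-of-bag average of $(\hat y_w-f(x_i))^2$ in $C_w$. Then $|\hat y_w-f|\le\varepsilon_w+K\tau$ on $C_w$. By Cauchy–Schwarz,
$$
\int_{C_u}|\hat y_T-f|\le K\tau^{d+1}+\Big(\frac{e(T)}{n\eta}\Big)^{1/2}\Big(\sum_w\frac{n|C_w|^2}{N_{\rm oob}(C_w)}\Big)^{1/2}.
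$$
By (5), the last sum is at most
$$
16|C_u|+K\ell\min\{|C_u|,\ K\ell|T|/n\}\le K|C_u|(1+\log|T|).
$$
To check this inequality, note that $n|C_u|\ge cn^{2/(d+2)}$. This handles the case $|T|\le n^{1/(d+2)}$. Otherwise $\ell\le(d+2)\log|T|$.

Since $\sqrt{\tau^d/n}\le\tau^{d+1}$, we obtain
$$
\int_{C_u}|\hat y_T-f|\le K\tau^{d+1}\big(1+e(T)+\log|T|\big).
$$
Applying (4) with $T'=\{u\}$ yields
$$
\mathbb E\Big[\int_{C_u}|\hat f_u-f|\Bigm|\mathcal G\Big]\le K\rho^{d+1}(\tau/\rho)^{2d+3}.
$$
Integrate (8) over $B$ and use (7). ∎

*Proof of Theorem 1.* The upper bound is Lemma 2.

For the lower bound, choose a cube $O$ and a coordinate $j$ such that $|\partial_jf|$ is bounded away from zero on a neighborhood of $O$. Consider a box $C$ that meets $O$ and has all sides at least $\kappa\operatorname{size}(C)$. It contains a segment in direction $j$, of length at least $c\operatorname{size}(C)$, inside this neighborhood. So $\operatorname{osc}_Cf\ge2\lambda\operatorname{size}(C)$ for some fixed $\lambda>0$.

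Hence Lemma 3 applies, *with one constant $K_0$*, to every cube $B\subset O$ of side $\rho$ and every $f+\Delta$ such that $|\Delta|\le1$ and $\Delta$ is $(\lambda/\sqrt d)$-Lipschitz. Given $B$, take
$$
\Delta(x)=\big(4K_0\rho-\lambda\operatorname{dist}(x,B)/\sqrt d\big)_+ .
$$
By convexity, the bound of Lemma 3 also holds for $\hat F_M$. Since $\Delta=4K_0\rho$ on $B$, Markov's inequality shows that the event
$$
E=\Big\{\int_B|\hat F_M-f|\ge2K_0\rho|B|\Big\}
$$
has probability at least $1/2$ when the regression function is $f+\Delta$.

On the other hand, $\int\Delta^2\le K\rho^{d+2}=K/n$. The likelihood ratio therefore satisfies
$$
\mathbb E_f\Big[\Big(\frac{d\mathbb P_{f+\Delta}}{d\mathbb P_f}\Big)^2\Big]=\Big(\int e^{\Delta^2/\sigma^2}\Big)^n\le K .
$$
By Cauchy–Schwarz, $\mathbb P_f(E)\ge1/(4K)$. Thus $\mathbb E_f\int_B(\hat F_M-f)^2\ge c\rho^2|B|$. Summing over disjoint cubes $B$ that cover at least half of $O$ proves the theorem. ∎

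## 6 Proofs of the other results from Section 3

Throughout this section, trees are shifted dyadic, $f\in\mathcal H^\beta$, and constants do not depend on $\eta$.

### 6.1 The weights as a tilted branching process

Let $D=\lceil8\log_2n\rceil$ and consider the complete dyadic tree of depth $D$ with shift $U$. Write $\bar f_v$ for the mean of $f$ on $C_v$, and $v0,v1$ for the children of $v$. Put
$$
\theta_v=\bar f_{v0}-\bar f_v=\bar f_v-\bar f_{v1},\qquad s_v=\eta\,n_{\rm oob}|C_v|\theta_v^2 .
$$
Bernstein's inequality, sub-Gaussian tail bounds and a union bound give an event $\Omega_2$, of probability at least $1-n^{-5}$, on which:

- $n_\bullet\ge n/4$ and $\max_i|y_i|\le K\sqrt\ell$;
- no cell of depth $D$ contains two samples, so $\mathcal T$ has depth less than $D$;
- every node satisfies $|N_\bullet(C_v)-n_\bullet|C_v||\le K(\sqrt{\ell n|C_v|}+\ell)$;
- in every node, the mean label of each kind, when defined, is within $K\sqrt{\ell/N_\bullet(C_v)}$ of $\bar f_v$.

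All pathwise statements below are made on $\Omega_2$.

Define the *gain* $a_v=\eta(L_{\{v\}}-L_{\{v0\}}-L_{\{v1\}})$ if $v\in\operatorname{int}\mathcal T$, and $a_v=0$ otherwise. A node outside $\mathcal T$ inherits the prediction of its last ancestor in $\mathcal T$. For any array $b=(b_w)$, define a law on the subtrees of the complete tree rooted at $v$ by
$$
P_{b,v}(T)=\frac{\pi(T)}{Z_v(b)}\exp\Big(\sum_{w\in\operatorname{int}T}b_w\Big),
$$
where $Z_v(b)$ is the normalizing constant. Write $E_{b,v}$ for the corresponding expectation. Given that $u\in T$, the part of $T$ below $u$ has law $P_{b,u}$.

The map $T\mapsto T\cap\mathcal T$ preserves predictions and total gains, and it sends the prior to the prior. Thus $\hat f_v(x)=E_{a,v}\hat y_T(x)$ for $v\in\mathcal T$. We use this as the definition of $\hat f_v$ at the other nodes. Then (1) holds at all depths less than $D$, with $\alpha_v=1/(2Z_v(a))$.

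**Lemma 4.** *For all nodes (of depth less than $D$ in the second inequality),*
$$
|\hat y_v-\bar f_v|\le\frac{K\ell}{\sqrt{n|C_v|}},\qquad|a_v-s_v|\le K\big(\sqrt{\eta\ell s_v}+\eta\ell^2\big). \tag{9}
$$
*In particular, $s_v/2-K\eta\ell^2\le a_v\le2s_v+K\eta\ell^2$.*

*Proof.* Suppose first that $n|C_v|\ge K_1\ell$ for a large constant $K_1$. Then $v\in\operatorname{int}\mathcal T$ and the first bound is immediate. Writing $\bar y_w$ for out-of-bag means,
$$
a_v=\eta\sum_{w\in\{v0,v1\}}N_{\rm oob}(C_w)\big[(\bar y_w-\hat y_v)^2-(\bar y_w-\hat y_w)^2\big].
$$
Put $\varepsilon=\sqrt{\ell/(n|C_v|)}$. The counts are $\frac12n_{\rm oob}|C_v|(1+O(\varepsilon))$, and the two differences are $\pm\theta_v+O(\varepsilon)$ and $O(\varepsilon)$. Since $\theta_v$ is bounded, $|a_v-s_v|\le K\eta n|C_v|(|\theta_v|\varepsilon+\varepsilon^2)$, as required.

If $n|C_v|<K_1\ell$, the cell contains at most $K\ell$ samples. Then $|a_v|+s_v\le K\eta\ell^2$ and $|\hat y_v-\bar f_v|\le K\sqrt\ell$, which again give (9). ∎

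Call a node $w$ *strong* if $m|C_w|\theta_w^2\ge\ell^4$.

**Lemma 5 (No early stopping).** *Let $\eta>0$ be arbitrary, and let $x\in C_u$. Then*
$$
|\hat f(x)-\bar f_u|\le|\hat f_u(x)-\bar f_u|+\frac{K\ell^2}{\sqrt{m|C_u|}} . \tag{10}
$$
*If some $w\succeq u$ is strong, then $|\hat f(x)-\hat f_u(x)|\le n^{-4}$.*

*Proof.* Let $v\preceq w$ with $w$ strong. Then $m>1$ and $s_w\ge\max(\eta,1)\ell^4/4$. Consider the subtree whose interior nodes form the path from $v$ to $w$. By Lemma 4, its term in $Z_v(a)$ gives
$$
Z_v(a)\ge2^{-2D-1}\exp(s_w/2-KD\eta\ell^2).
$$
Hence $\alpha_v\le n^{-5}$, and the last claim follows from (1).

Now let $v\prec u$ satisfy $\alpha_v>n^{-5}$. No node on the path from $v$ to $u$ is strong. Since volumes halve along the path,
$$
|\bar f_v-\bar f_u|\le\sum_{v\preceq w\prec u}|\theta_w|\le K\ell^2/\sqrt{m|C_u|}.
$$
The other ancestors have total weight at most $Dn^{-5}$ in (1). Together with (9), this gives (10). ∎

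The opposite direction is more delicate. The prior is critical, so any fixed positive gain per node would make it branch without bound. The next lemma shows that gains of order $D^{-2}$ are harmless.

Put $\delta=1/(2D^2)$. For $A\ge1$, say that $b$ is *$A$-tame below $v$* if
$$
\sum_{w\succeq u}(b_w-\delta)_+\le A\frac{|C_u|}{|C_v|}\quad\text{for all }u\succeq v .
$$
Such arrays form a convex set.

**Lemma 6 (No late stopping).** *If $b$ is $A$-tame below $v$, then*
$$
E_{b,v}|\operatorname{int}T|\le KA\ell^2,\qquad P_{b,v}(u\in T)\le KA\frac{|C_u|}{|C_v|}\quad\text{for all }u\succeq v .
$$

*Proof.* Let $z_k$ be the logarithm of the prior mean of $e^{2\delta|\operatorname{int}T|}$ in a complete tree of depth $k$. Then $z_0=0$. With $t=2\delta+2z_{k-1}$,
$$
z_k=\log\frac{1+e^t}2\le\frac t2+\frac{t^2}8 .
$$
If $z_{k-1}\le2(k-1)\delta$ and $k\le D$, then $t/2\le(2k-1)\delta$ and $t^2/8\le2D^2\delta^2=\delta$. By induction, $z_k\le2k\delta\le1/D$. Since $b_w+\delta\le(b_w-\delta)_++2\delta$, it follows that
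$$
\log Z_u(b)\le\log Z_u(b+\delta)\le A|C_u|/|C_v|+1/D .
$$
Jensen's inequality and $Z_v(b)\ge1/2$ give the first claim:
$$
\delta\,E_{b,v}|\operatorname{int}T|\le\log\frac{Z_v(b+\delta)}{Z_v(b)}\le A+2 .
$$

Once reached, a node $w$ is split with probability $1-1/(2Z_w)\le\min(1,Z_w/2)$. If $u$ lies $k$ generations below $v$, then
$$
P_{b,v}(u\in T)\le\prod_{i<k}\min\Big\{1,\ \tfrac12e^{A2^{-i}+1/D}\Big\}\le KA2^{-k},
$$
where we bound the factors with $i<\log_2A$ by one. ∎

We record how this applies to the actual gains when $\eta\le\ell^{-5}$. By Lemma 4, $(a_w-\delta)_+\le2s_w$. By orthogonality of the Haar functions, $\sum_{w\succeq u}|C_w|\theta_w^2\le\int_{C_u}(f-\bar f_u)^2$. Hence
$$
a\text{ is }A\text{-tame below }v,\quad\text{with }A=1+2m|C_v|(\operatorname{osc}_{C_v}f)^2 . \tag{11}
$$
Let $\bar f_T(x)$ be the mean of $f$ on the leaf of $T$ containing $x$. Whenever $a$ is $A$-tame below $v$, Lemmas 4 and 6 give
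$$
E_{a,v}|\hat y_T(x)-\bar f_T(x)|\le\sum_{k\ge0}KA2^{-k}\frac{\ell\,2^{k/2}}{\sqrt{n|C_v|}}\le\frac{KA\ell}{\sqrt{n|C_v|}} . \tag{12}
$$

### 6.2 Upper bounds

*Proof of Proposition 1.* Put $g=|\nabla f(x)|$ and $h=h(x)$, so that $mh^d\max(gh,h^\beta)^2=1$. We construct a bounded random variable $\phi$, depending only on $U$ and $n_{\rm oob}$, such that $\mathbb E\phi=f(x)$ and, on $\Omega_2$,
$$
|\hat f(x)-\phi|\lesssim h^\beta+(nh^d)^{-1/2}. \tag{13}
$$
This suffices by Jensen's inequality, because $\hat F_\infty(x)-f(x)=\mathbb E[\hat f(x)-\phi\mid\text{data}]$.

**Small slope: $g\le\ell^3h^{\beta-1}$.** Let $C_v\ni x$ be the cubic cell with side in $(h/2,h]$. Then $\operatorname{osc}_{C_v}f\le K(mh^d)^{-1/2}$, so $A\le K$ in (11). By (10) and (12),
$$
|\hat f(x)-f(x)|\le K\ell^2(mh^d)^{-1/2}\le K\ell^5h^\beta .
$$
Take $\phi=f(x)$.

**Large slope: $g>\ell^3h^{\beta-1}$.** Here $h\le\Lambda\ell^{-3}$. Let $C_v\ni x$ be the cubic cell with side $r\in[\ell^2h,2\ell^2h)$. Then
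$$
r^\beta\le2gr/\ell,\qquad A:=mg^2r^{d+2}=(r/h)^{d+2}\in[\ell^6,K\ell^{2d+4}].
$$
On $C_v$, the function $f$ is within $Kr^\beta$ of the affine function $f^\circ(z)=f(x)+\nabla f(x)\cdot(z-x)$.

Some node $w$ in the $d$ generations starting at $v$ is cut along a coordinate $j$ with $|\partial_jf(x)|\ge g/\sqrt d$. It has $|\theta_w|\ge cgr$, so it is strong. By Lemma 5 we may replace $\hat f(x)$ by $\hat f_v(x)$.

Let $\psi(T)$ be the value of $f^\circ$ at the center of the leaf of $T$ containing $x$. By (11) and (12),
$$
|\hat f_v(x)-E_{a,v}\psi|\lesssim r^\beta+(nr^d)^{-1/2}. \tag{14}
$$

Define $b_w$ for $w\succeq v$ in the same way as $s_w$, with $f^\circ$ in place of $f$, and put $\phi=E_{b,v}\psi$. Given $n_{\rm oob}$, the number $b_w$ depends only on the depth of $w$. So under $P_{b,v}$, the law of the depth of the leaf containing $x$ does not depend on $U$. At each fixed depth, the displacement from $x$ to the center of its cell has mean zero over $U$. Hence $\mathbb E\phi=f(x)$.

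It remains to compare $a$ with $b$. For $w\succeq v$ we have $s_w\le KA$ and $|s_w-b_w|\le Kmr^d\cdot gr\cdot r^\beta$. Also $gr\sqrt\eta\le\sqrt{A/(nr^d)}$. With (9), these give
$$
gr\max_{w\succeq v}|a_w-b_w|\le KA\ell^2\big(r^\beta+(nr^d)^{-1/2}\big).
$$
Both $a$ and $b$ are $KA$-tame below $v$, hence so is $b^t=b+t(a-b)$ for $0\le t\le1$. The oscillation of $\psi$ is at most $Kgr$. By Lemma 6,
$$
\Big|\frac d{dt}E_{b^t,v}\psi\Big|=\Big|\operatorname{Cov}_{b^t,v}\Big(\psi,\sum_{w\in\operatorname{int}T}(a_w-b_w)\Big)\Big|\le KA\ell^2\,gr\max_{w\succeq v}|a_w-b_w| .
$$
Integrating over $t$ and adding (14) proves (13). ∎

*Upper bounds in Theorems 2 and 3.* By (2) and Lemma 2, it is enough to treat $M=\infty$.

If $\ell^{-5}<\eta\le\eta_0$, then $m/n\approx1$ and Lemma 2 suffices.

Otherwise, apply Proposition 1. Theorem 2 follows from $cm^{-1/(d+2)}\le h(x)\le m^{-1/(d+2\beta)}$. For Theorem 3, take $\beta=2$, $\Lambda=4\pi^2$ and $H=m^{-1/(d+4)}$. At distance $t$ from the set $\{x_1\in\{0,1/2\}\}$, we have $|\nabla f|\ge ct$. Since $8/(d+2)>1$,
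$$
\int h^4\le KH^5+K\int_H^\infty(mt^2)^{-4/(d+2)}\,dt\le KH^5 .\qquad∎
$$

*Proof of Proposition 2.* Stopping the growth changes neither the gains nor the predictions above the leaves. So (10) holds at the leaf $u$ containing $x$, where $\hat f_u=\hat y_u$. As $m\ge cn$, this gives $|\hat f(x)-\bar f_u|\lesssim(nr^d)^{-1/2}$.

If $z_u$ is the center of $C_u$, then $\bar f_u=f(x)+\nabla f(x)\cdot(z_u-x)+O(r^\beta)$. The linear term has mean zero over $U$. Hence $R_\infty\lesssim r^{2\beta}+1/(nr^d)$ and $R_1\lesssim r^2$. Conclude with (2). ∎

### 6.3 Lower bounds

We prove four bounds. By (2), they imply the lower bounds in Theorems 2 and 3.

**(a) Variance of the forest.** *For every $\eta>0$ and every fixed non-constant $f$, we have $R_\infty(f)\gtrsim m^{d/(d+2)}/n$.*

Fix a cube $O$ on which some $|\partial_jf|$ is bounded away from zero, and let $x\in O$. Let $C_v\ni x$ be the cubic cell of side $r$, where $r$ is chosen as follows.

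- If $m<\ell^6$, take $r=1$, so that $v$ is the root.
- Otherwise, take a power of two with $\ell^5\le mr^{d+2}<2^{d+2}\ell^5$. Then $r\to0$, and the first node $w\succeq v$ on the path of $x$ that is cut along $j$ is strong.

In both cases $v\in\mathcal T$ and $|\hat f(x)-\hat f_v(x)|\le n^{-4}$ on $\Omega_2$.

Let $S=\{z:|z-x|_\infty\le r\}$. Let $N$ be the number of samples in $S$ and $\bar y_S$ their mean label, with $\bar y_S=0$ if $N=0$. Define $\tilde f$ as the prediction at $x$ of the aggregated tree grown from the root cell $C_v$, or as $\bar y_S$ if $C_v$ has no in-the-bag sample. Put $\tilde F=\mathbb E[\tilde f\mid\text{data}]$. On $\Omega_2$ we have $\tilde f=\hat f_v(x)$, so $\mathbb E(\hat F_\infty(x)-\tilde F)^2=O(n^{-2})$.

Condition on features for which $N\ge1$. Then $\tilde F$ depends only on the labels in $S$, and adding a constant to them adds that constant to $\tilde F$. So $\tilde F-\bar y_S$ is a function of the residuals $y_i-\bar y_S$. The noise is Gaussian, so these residuals are independent of $\bar y_S$. The conditional variance of $\tilde F$ is therefore at least $\sigma^2/N$.

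Since $\mathbb P(1\le N\le2n|S|)\ge1/4$, we get $\mathbb E(\hat F_\infty(x)-f(x))^2\ge c/(nr^d)$. Integrating over $O$ proves (a).

If $\eta>\ell^{-5}$, then (a) reads $R_\infty\gtrsim m^{-2/(d+2)}$, which implies the three remaining bounds. From now on we assume $\eta\le\ell^{-5}$, so that $\ell\sqrt{m/n}\to0$.

**(b) Risk of one tree.** *For every fixed non-constant $f$, we have $R_1(f)\gtrsim m^{-2/(d+2)}$.*

Let $r$ be the largest power of two with $mr^{d+2}\le1$, and let $\varepsilon$ be a small fixed power of two. Consider a cubic cell $C_u\subset O$ of side $\varepsilon r$. Apply (11) and Lemma 6 at its cubic ancestor of side $r$. They give $p:=P_{a,\rm root}(u\in T)\le K\varepsilon^d$.

By (1), the function $\hat f-p\hat f_u$ is constant on $C_u$. By (11) and (12) at $u$,
$$
|\hat f_u-\bar f_u|\le K\varepsilon r+K\varepsilon^{-d/2}\ell\sqrt{m/n}\,r\le K\varepsilon r
$$
for large $n$, with $K$ independent of $\varepsilon$. Thus $\hat f$ is within $K\varepsilon^{d+1}r$ of a constant on $C_u$.

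The standard deviation of $f$ on $C_u$ is at least $c\varepsilon r$. For $\varepsilon$ small enough, it follows that $\int_{C_u}(\hat f-f)^2\ge c\varepsilon^2r^2|C_u|$, and that such cells cover at least half of $O$. This proves (b).

**(c) Worst-case bias.** *We have $\sup_{f\in\mathcal H^\beta}R_\infty(f)\gtrsim m^{-2\beta/(d+2\beta)}$.*

Let $H$ be the largest power of two with $mH^{d+2\beta}\le\ell^{-3}$. Take $f(x)=cH^\beta\cos(2\pi x_1/H)$, which belongs to $\mathcal H^\beta$ for small $c$.

Whatever the shift, $f$ has mean zero on every cell of volume at least $H^d$. Hence $s_w\le KmH^{d+2\beta}\le K\ell^{-3}$ at every node. By Lemma 4, $a_w\le\delta$ everywhere, so $a$ is $1$-tame below the root. Lemma 6 and (12) give
$$
|\hat f(x)|\le KH^{d+\beta}+K\ell/\sqrt n=o(H^\beta),
$$
uniformly in $x$. Since $\mathbb E\hat F_\infty=\mathbb E\hat f$, we obtain $R_\infty(f)\ge\int(\mathbb E\hat f-f)^2\ge cH^{2\beta}$.

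**(d) Bias at a maximum.** *For $f(x)=\cos(2\pi x_1)$, we have $R_\infty(f)\gtrsim m^{-5/(d+4)}$.*

Let $r$ be the largest power of two with $mr^{d+4}\le1$. Let $|x_1|\le r$, and let $C_v\ni x$ be the cubic cell of side $r$. Then $\operatorname{osc}_{C_v}f\le Kr^2$, so $A\le K$ in (11).

By Lemma 6, with $P_{a,\rm root}$-probability at least $1/2$, the leaf containing $x$ has all sides at least $cr$. The mean of $f$ is at most $1-cr^2$ on such a cell, and at most $1$ on any cell. By (9) above $v$ and (12) below it,
$$
E_{a,\rm root}|\hat y_T(x)-\bar f_T(x)|\le K\ell/\sqrt{nr^d}\le K\ell\sqrt{m/n}\,r^2=o(r^2).
$$
Therefore $\mathbb E\hat F_\infty(x)\le1-cr^2$ whenever $|x_1|\le r$.

Since $f(x)\ge1-2\pi^2x_1^2$, the bias has magnitude at least $cr^2$ on a slab of volume $cr$. Thus $R_\infty(f)\ge cr^5$. This completes the proofs of Theorems 2 and 3. ∎

## References

- Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.
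- Bettinger, J., Portier, F. and Saumard, A. (2025). A theory of shape regularity for local regression maps. arXiv:2501.18204.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- Chetverikov, D., Shaikh, A. and Wilhelm, D. (2026). Inconsistency of deep random forests. arXiv:2612.06569.
- Coifman, R. R. and Donoho, D. L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics*. Springer.
- Gaïffas, S., Merad, I. and Yu, Y. (2021). WildWood: a new Random Forest algorithm. arXiv:2109.08010.
- Helmbold, D. P. and Schapire, R. E. (1997). Predicting nearly as well as the best pruning of a decision tree. *Machine Learning* 27.
- Høgsgaard, M. M., Rebeschini, P. and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.
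- Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52.
- Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *J. Amer. Statist. Assoc.* 101.
- Mourtada, J., Gaïffas, S. and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* 48.
- Mourtada, J., Gaïffas, S. and Scornet, E. (2021). AMF: Aggregated Mondrian forests for online learning. *J. R. Stat. Soc. B* 83.
- Randrianarisoa, T. (2020). Smoothing and adaptation of shifted Pólya tree ensembles. arXiv:2010.12299.
- Scott, D. W. (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Ann. Statist.* 13.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
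- Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *AISTATS*; arXiv:2110.09626.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Willems, F. M. J., Shtarkov, Y. M. and Tjalkens, T. J. (1995). The context-tree weighting method: basic properties. *IEEE Trans. Inform. Theory* 41.
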